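# Continuous Prediction on Every Interval: The Exact Modulus of Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

When the experts' gains are Brownian motions, a player can keep the regret at time $t$ below a constant times $\sqrt t$, almost surely and for all $t$, as shown by Harvey, Liaw and Portella. We determine how far this guarantee extends when regret may be counted from any starting time.

The optimal almost sure bound on the regret over all intervals of length $h$ is $(2D+o(1))\sqrt{h\ln\ln(1/h)}$ as $h\to0$, where $D$ is the largest volatility of the difference between two experts. The constant is exact for every gain process in their model, and it equals $2\sqrt2$ for any number $n\ge2$ of independent experts. No left-continuous strategy attains this rate. In discrete time, against fair random gains, we show that the price of competing on all intervals with probability $1-\delta$ is of order $\sqrt{\ln\ln(T/\delta)}$, in place of the adversarial $\sqrt{\ln T}$.

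## 1 Introduction

In the experts' problem, a player repeatedly spreads a unit of weight over $n$ experts and collects the weighted average of their gains. The regret to an expert is that expert's gain minus the player's. Harvey, Liaw and Portella (2022), building on Freund (2009), study a continuous-time version in which the cumulative gains are correlated Brownian motions. Their strategies have regret at most $2\sqrt{t\ln n}$ in general, and at most $\sqrt{2t\ln n}+6\sqrt t$ for independent experts, almost surely for all $t$.

These bounds contain no iterated logarithm. A player with constant weights would suffer the fluctuations in Khinchin's law of the iterated logarithm, and a good player hedges them away. However, the bounds all count regret from time zero. It is natural to ask whether a bound of order $\sqrt{t-s}$ can hold on every interval $[s,t]$.

We show that it cannot, and we find the best bound that can. The table gives the almost sure order of the regret on intervals of length $h\to0$, in the sense of the upper limit. In both columns, hedging removes one level of logarithm.

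| | Intervals starting at $0$ | All intervals |
|---|---|---|
| Constant weights | $\sqrt{h\ln\ln(1/h)}$ (Khinchin) | $\sqrt{h\ln(1/h)}$ (Lévy) |
| Best strategy | $O(\sqrt h)$ (Harvey et al.) | $\sqrt{h\ln\ln(1/h)}$ (this paper) |

### 1.1 Our Contributions

Let $D_i$ be the largest volatility of the difference between expert $i$ and another expert.

- **A lower bound for every strategy.** No strategy has regret $O(\sqrt h)$ on all short intervals, even with a random constant, unless the experts coincide. If the regret to expert $i$ stays below $c\sqrt{h\ln\ln(1/h)}$ with $c<2D_i$, then the regret to some other expert exceeds $\sqrt h$ by a power of $\ln(1/h)$ (Theorem 4.3).

- **A strategy with the exact constant.** One strategy attains the constant $2D_i$ for all experts at once, with no advance knowledge of the correlations (Theorem 5.4). Its gain can be kept uniformly within any $\varepsilon>0$ of the gain of any given strategy. It can therefore retain any of the continuous-time guarantees of Harvey et al. (2022), up to an additive $\varepsilon$.

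- **Left-continuity is a real restriction.** Harvey et al. (2022) work with left-continuous strategies and mention predictable ones as a possible relaxation. For interval regret the two classes have different rates: left-continuous strategies suffer order $\sqrt{h\ln(1/h)}$ (Proposition 3.1).

- **Discrete time.** Against fair random gains, an algorithm has regret $O\big(\sqrt{|I|(\ln n+\ln\ln(T/\delta))}\big)$ on all intervals $I\subseteq[T]$ with probability $1-\delta$. For $\delta\ge2^{-T}$, the dependence on $T$ and $\delta$ is optimal already for two independent experts (Theorem 6.1).

The continuous-time results keep $n$ fixed as $h\to0$. The discrete-time result is non-asymptotic, but is sharp only up to constant factors.

### 1.2 Related Work

**Regret from time zero.** Harvey, Liaw, Perkins and Randhawa (2020) found the optimal anytime regret for two experts through a continuous-time analysis. Freund et al. (2026) prove second-order quantile bounds for a variant of NormalHedge. For betting on bounded data, Agrawal and Ramdas (2026) contrast logarithmic worst-case regret with doubly logarithmic almost sure regret. Their result concerns log-wealth from a fixed starting time.

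**Regret on intervals.** Interval regret was studied by Hazan and Seshadhri (2009) and by Daniely, Gonen and Shalev-Shwartz (2015). The standard bound, valid for all gain sequences, is $O(\sqrt{|I|\ln(nT)})$ (Jun et al., 2017). The logarithm reflects the trade-off of Even-Dar et al. (2008) between regret to the best expert and regret to a baseline. Aggarwal (2026) proves that a logarithmic price is also needed for noisy gradients whose mean changes on a window. Panigrahy and Popat (2013) remove the logarithm in an amortized sense, summing over the intervals of a partition. We know of no earlier doubly logarithmic bound that holds on each interval, and of no earlier almost sure modulus for regret.

**Combining strategies across scales.** Our strategies chain asymmetric two-way combiners, from coarse time scales to fine ones. This architecture comes from Kapralov and Panigrahy (2011), Daniely and Mansour (2019), and Zhang et al. (2022). Confining the combiner's state to a bounded interval also appears in those works. Our continuous combiner is a capped form of the CUSUM statistic of Page (1954). Our discrete one is a variant of the Prod-based combiners of Even-Dar et al. (2008) and Sani, Neu and Lazaric (2014). The new ingredients are the probabilistic control of the fine scales and the multiscale lower bound that matches it.

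### 1.3 Basic Notation

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. The probability simplex is $\Delta_n$ and its vertices are $e_1,\dots,e_n$. For a process $X$ and an interval $I$ with endpoints $s\le t$, put $X(I)=X(s,t)=X(t)-X(s)$ and $|I|=t-s$. The quadratic variation of $X$ is $[X]$. Filtrations satisfy the usual conditions.

## 2 The Continuous Prediction Problem on Intervals

We use the model of Harvey et al. (2022). Let $B$ be an $n$-dimensional Brownian motion. The gain of expert $i$ satisfies
$$dG_i(t)=\langle w^{(i)}(t),dB(t)\rangle ,$$
where $w^{(i)}$ is a continuous adapted process of unit vectors. A **strategy** is a predictable process $p$ with values in $\Delta_n$. Its **gain** is $A=\int\langle p,dG\rangle$, and its **regret** to expert $i$ is $R_i=G_i-A$. Define
$$D_i(T)=\max_{t\le T}\max_{j\in[n]}\|w^{(i)}(t)-w^{(j)}(t)\|_2,\qquad D(T)=\max_i D_i(T).$$
We always have $D(T)\le2$, and $D_i(T)=\sqrt2$ for $n\ge2$ independent experts. If $p'$ is another strategy, with gain $A'$, then
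$$d[R_i]=\Big\|w^{(i)}-\sum_jp_jw^{(j)}\Big\|_2^2dt\le D_i(t)^2\,dt,\qquad d[A-A']\le\|p-p'\|_1^2\,dt. \tag{1}$$

For a continuous process $X$, define the **upward modulus** and its **constant** by
$$\omega_T(X,h)=\max_{I\subseteq[0,T],\ |I|\le h}X(I),\qquad \mu_T(X)=\limsup_{h\downarrow0}\frac{\omega_T(X,h)}{\sqrt{h\ln\ln(1/h)}}.$$
Thus $\max_i\omega_T(R_i,h)$ is the largest regret on an interval of length at most $h$.

We need two standard facts. The first is the maximal inequality for the exponential supermartingale.

**Fact 2.1.** *Let $M$ be a continuous martingale, let $s\ge0$, and let $\lambda,x>0$. With probability at least $1-e^{-x}$, we have $M(s,t)\le\frac\lambda2[M](s,t)+\frac x\lambda$ for all $t\ge s$.*

The second is the easy half of Lévy's theorem on the modulus of continuity.

**Fact 2.2.** *Let $M$ be a continuous martingale. Almost surely, the following holds for every $c\in(0,1)$ and every interval $J$ with $[M](J)>0$. For all small $u>0$, there is an interval $I\subseteq J$ with $[M](I)\le u$ and $M(I)\ge c\sqrt{2u\ln(1/u)}$.*

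**Proof.** By the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Section V.1), we may assume that $M$ is a Brownian motion. We may also take $c$ and the endpoints of $J$ to be rational. Fix $c'\in(c,1)$ and consider $\lfloor m|J|\rfloor$ disjoint subintervals of length $1/m$. The probability that none has increment at least $c'\sqrt{2\ln(m)/m}$ is at most $\exp(-m^{1-c'^2-o(1)})$. Apply the Borel–Cantelli lemma and take $m=\lceil1/u\rceil$. ∎

## 3 Left-Continuous Strategies

As a warm-up, we show that a left-continuous player cannot improve on the order of Lévy's modulus.

**Proposition 3.1.** *If $p$ is left-continuous then, almost surely, for every $T>0$,*
$$\liminf_{h\downarrow0}\frac{\max_i\omega_T(R_i,h)}{\sqrt{2h\ln(1/h)}}\ge\frac{D(T)}2 .$$

**Proof.** Let $0<b<D(T)$. At some time $t\in(0,T]$, two of the vectors $w^{(i)}(t)$ are more than $b$ apart. One of them, say $w^{(i)}(t)$, is then more than $b/2$ away from $\sum_jp_j(t)w^{(j)}(t)$. By left-continuity, this remains true on a nondegenerate interval $J$ ending at $t$. By (1), $[R_i](I)\ge b^2|I|/4$ for all $I\subseteq J$. Apply Fact 2.2 with $u=b^2h/4$, and let $c\uparrow1$ and $b\uparrow D(T)$. ∎

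## 4 A Lower Bound for Every Strategy

The regrets to two experts are linked by $R_i=(G_i-G_j)+R_j$, and the first term on the right is a time-changed Brownian motion. We therefore begin with an abstract pair of processes. In the next two lemmas, $W$ is a standard Brownian motion and $M$ is a continuous martingale in the same filtration, with $M(0)=0$ and $d[M]\le\Lambda\,dt$ for a constant $\Lambda\ge1$.

The intuition is as follows. Suppose the increments of $W+M$ are at most $\sqrt{2\beta h\ln\ln(1/h)}$. At scale $h=2^{-k}$, the process $W$ exceeds this threshold on a fraction of about $k^{-\beta}$ of the intervals, and $M$ must move to compensate. These movements add up over the scales finer than $2^{-k}$, which gives $M$ a variance of about $k^{1-\beta}$ per unit time. Lévy's theorem then produces an increment of $M$ of size about $\sqrt{h\,k^{2-\beta}}$. So the critical value should be $\beta=2$.

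The main step is to show that the scales do add up. We prove this in Section 4.1.

**Lemma 4.1.** *Let $J=[a,a+H]$, let $m\ge1$ be an integer, and let $z>0$. For $l\in[m]$, let $\mathcal P_l$ be the partition of $J$ into $4^l$ equal intervals. Suppose that, almost surely, $(W+M)(I)\le z\sqrt{|I|}$ for all $I\in\mathcal P_1\cup\dots\cup\mathcal P_m$. For a standard normal $Z$, put $\nu=\Pr(Z>z)$ and $\rho=\mathbb E[Z-z]_+^2$. Then*
$$\mathbb E\big([M](J)\mid\mathcal F_a\big)\ge\frac{(m\rho)^2}{3m\nu+(m\nu)^2}\,H .$$

**Lemma 4.2.** *Fix $T>0$ and $\beta\in(1,2)$. Almost surely on the event $\mu_T(W+M)<\sqrt{2\beta}$, we have*
$$\omega_T(M,h)\ge\sqrt h\,(\ln(1/h))^{1-\beta/2}\qquad\text{for all small }h .$$

**Proof.** We first reduce to the case where $W+M$ obeys a deterministic bound. Fix rationals $\alpha\in(1,\beta)$ and $h_0\in(0,1/16]$. The function $\psi(h)=\sqrt{2\alpha h\ln\ln(1/h)}$, with $\psi(0)=0$, is continuous and increasing on $[0,h_0]$. Define the stopping time
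$$\tau=\inf\big\{t:\ (W+M)(s,t)>\psi(t-s)\text{ for some }s\text{ with }[t-h_0]_+\le s\le t\big\}.$$
On the event in the statement, $\tau\ge T$ for some pair $(\alpha,h_0)$. It thus suffices to prove the conclusion almost surely on $\{\tau\ge T\}$.

Replace $M(t)$ by $M(t\wedge\tau)-W(t\wedge\tau,t)$. This keeps the bound $d[M]\le\Lambda\,dt$, and it changes nothing on $[0,T]$ when $\tau\ge T$. The new $W+M$ is the old one stopped at $\tau$. We may therefore assume that $(W+M)(I)\le\psi(|I|)$ for all intervals with $|I|\le h_0$.

For large $k$, apply Lemma 4.1 with $H=4^{-k}$, $m=k$ and $z^2=2\alpha\ln\ln(16^k)$. Its hypothesis holds because all the intervals involved have length between $16^{-k}$ and $h_0$. We have $\nu\le e^{-z^2/2}\le k^{-\alpha}$, so $m\nu\le1$. We also have $\rho\ge\Pr(Z>z+1)=k^{-\alpha-o(1)}$. Hence there is a deterministic sequence $v_k=k^{1-\alpha-o(1)}$ such that
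$$\mathbb E\big([M](a,a+4^{-k})\mid\mathcal F_a\big)\ge v_k4^{-k}\qquad\text{for every }a\ge0 .$$

A dyadic interval $I$ of length $2^{-k}$ consists of $2^k$ pieces of length $4^{-k}$. Each piece contributes between $0$ and $\Lambda4^{-k}$ to $[M](I)$. By the Azuma–Hoeffding inequality,
$$\Pr\big([M](I)<v_k2^{-k-1}\big)\le\exp\big(-v_k^22^k/(2\Lambda^2)\big).$$
There are at most $T2^k$ such intervals in $[0,T]$. So almost surely, for all large $k$, each of them has $[M](I)\ge v_k2^{-k-1}$. In particular, $[M](0,T)>0$.

Now apply Fact 2.2 with $u=v_k2^{-k-2}$. For all large $k$, it gives an interval $I\subseteq[0,T]$ with $[M](I)\le u$ and
$$M(I)\ge\sqrt{u\ln(1/u)}=\sqrt{2^{-k}k^{2-\alpha-o(1)}} .$$
This interval contains no dyadic interval of length $2^{-k}$, so $|I|\le2^{1-k}$. Given a small $h$, choose $k$ with $2^{1-k}\le h<2^{2-k}$. The claim follows since $\alpha<\beta$. ∎

A time change transfers the lemma to arbitrary gain processes.

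**Theorem 4.3.** *For every gain process and every strategy, the following holds almost surely for all $T>0$ and $i\in[n]$. If $\mu_T(R_i)<2D_i(T)$, then there are $j\in[n]$ and $c>0$ such that*
$$\omega_T(R_j,h)\ge\sqrt h\,(\ln(1/h))^{c}\qquad\text{for all small }h .$$
*In particular, $\max_i\mu_T(R_i)\ge2D(T)$.*

**Proof.** If $\mu_T(R_i)<2D_i(T)$, then there are an expert $j$ and rationals $r\in[0,T)$, $b\in(0,2)$ and $\beta\in(1,2)$ such that
$$\|w^{(i)}(r)-w^{(j)}(r)\|_2>b\qquad\text{and}\qquad\mu_T(R_i)<b\sqrt{2\beta}. \tag{2}$$
There are countably many tuples $(i,j,r,b,\beta)$, so we may fix one. Let $\sigma$ be the first time $t\ge r$ at which $\|w^{(i)}(t)-w^{(j)}(t)\|_2\le b$. For $t\ge r$, set
$$N(t)=(G_i-G_j)(r,t\wedge\sigma)+b\,B_1(t\wedge\sigma,t).$$
This is a continuous martingale with $b^2dt\le d[N]\le4\,dt$. The inverse $\theta\colon[0,\infty)\to[r,\infty)$ of $[N]$ is therefore $b^{-2}$-Lipschitz.

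In the filtration $(\mathcal F_{\theta(u)})_{u\ge0}$, the process $W=N\circ\theta$ is a Brownian motion. Moreover, $M(u)=R_j(r,\theta(u)\wedge\sigma)$ is a continuous martingale with $d[M]\le4b^{-2}du$. So Lemma 4.2 holds for this pair, almost surely for all rational horizons.

When (2) holds we have $\sigma>r$, so some rational $T'>0$ has $\theta(T')<\min\{\sigma,T\}$. For $u\le T'$ we have $(W+M)(u)=R_i(r,\theta(u))$. Consequently $\mu_{T'}(W+M)\le\mu_T(R_i)/b<\sqrt{2\beta}$. By Lemma 4.2, for all small $h$,
$$\omega_T(R_j,h/b^2)\ge\omega_{T'}(M,h)\ge\sqrt h\,(\ln(1/h))^{1-\beta/2}.$$
Any $c\in(0,1-\beta/2)$ now works. The last assertion follows because this conclusion forces $\mu_T(R_j)=\infty$. ∎

### 4.1 Proof of Lemma 4.1

Conditioning on an event of positive probability in $\mathcal F_a$ preserves the hypotheses after time $a$. It therefore suffices to bound the unconditional expectation. We do so by testing $M$ against a sum of option payoffs, one for each interval. For processes on $J$, write $\langle f,g\rangle=\mathbb E\int_Jfg\,dt$, with norm $\|\cdot\|$. We take the intervals of each partition to be closed on the left and open on the right.

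For $I\in\mathcal P_l$, define
$$\xi_I=\big[W(I)-z\sqrt{|I|}\big]_+,\qquad\varphi_l(t)=\Pr\big(W(I)>z\sqrt{|I|}\ \big|\ \mathcal F_t\big)\quad\text{for }t\in I .$$
Apply Itô's formula to the solution of the backwards heat equation with terminal value $[x-z\sqrt{|I|}]_+$. This gives $\xi_I=\mathbb E\xi_I+\int_I\varphi_l\,dW$.

The hypothesis of the lemma implies $-M(I)\,\xi_I\ge\xi_I^2$. Since $\mathbb EM(I)=0$, taking expectations yields
$$-\mathbb E\Big(M(I)\int_I\varphi_l\,dW\Big)\ge\rho|I| .$$
Martingale increments over disjoint intervals are orthogonal. Summing over $I\in\mathcal P_l$ and then over $l$, we get
$$-\mathbb E\Big(M(J)\int_J\sum_{l=1}^m\varphi_l\,dW\Big)\ge m\rho H .$$
By the Cauchy–Schwarz inequality and the Itô isometry,
$$(m\rho H)^2\le\mathbb E\big([M](J)\big)\cdot\Big\|\sum_{l=1}^m\varphi_l\Big\|^2. \tag{3}$$

It remains to show that the processes $\varphi_l$ overlap little. Each $\varphi_l(t)$ lies in $[0,1]$ and has mean $\nu$, so $\|\varphi_l\|^2\le\nu H$.

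Fix $l<l'$. For $t\in J$, let $t'$ be the left endpoint of the interval of $\mathcal P_{l'}$ containing $t$, and put $\hat\varphi_l(t)=\varphi_l(t')$. Since $\mathbb E(\varphi_{l'}(t)\mid\mathcal F_{t'})=\nu$, we have $\langle\hat\varphi_l,\varphi_{l'}\rangle=\nu^2H$.

On each $I\in\mathcal P_l$, the process $\varphi_l$ is a martingale whose terminal value has second moment $\nu$. Hence $\mathbb E(\varphi_l(t)-\varphi_l(t'))^2$ is at most the increase of $\mathbb E\varphi_l^2$ across the interval of $\mathcal P_{l'}$ containing $t$. These increases sum to at most $\nu$ within $I$, so
$$\mathbb E\int_I(\varphi_l-\hat\varphi_l)^2dt\le\nu H4^{-l'} .$$
Summing over the $4^l$ intervals $I$ gives $\|\varphi_l-\hat\varphi_l\|^2\le4^{l-l'}\nu H$. Therefore
$$\langle\varphi_l,\varphi_{l'}\rangle\le\nu^2H+\|\varphi_l-\hat\varphi_l\|\,\|\varphi_{l'}\|\le(\nu^2+2^{l-l'}\nu)H .$$
Summing over all pairs, we obtain $\|\sum_l\varphi_l\|^2\le(3m\nu+m^2\nu^2)H$. Together with (3), this proves the lemma. ∎

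## 5 A Strategy with the Optimal Modulus

### 5.1 Algorithm

The strategy is built from *layers*. A layer watches the regret $X$ of an existing strategy to one expert, and moves a fraction $q$ of the weight to that expert when $X$ rises quickly.

Formally, let $X$ be a continuous martingale with $X(0)=0$ and $d[X]\le4\,dt$. Fix $\eta>0$ and $\ell\ge1$, and put $a=1/(e^\ell-1)$. Let $Y$ be the process in $[0,\ell]$ with $Y(0)=0$ and
$$dY=\eta\,dX-\frac{\eta^2}2d[X]-\frac{\eta^2}\ell dt+dU_0-dU_1. \tag{4}$$
Here $U_0$ and $U_1$ are continuous and nondecreasing, and they increase only when $Y=0$ and $Y=\ell$, respectively. This is the Skorokhod reflection of a given continuous path in an interval, so $Y$ exists and is unique, continuous and adapted (Kruk et al., 2007). The layer outputs
$$q=a(e^Y-1)\in[0,1].$$

The next lemma shows that a layer corrects the regret to its expert, loses little to its input, and is rarely active.

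**Lemma 5.1.** *Almost surely, for every interval $I$,*
$$\int_I(1-q)\,dX\le\frac\ell\eta+\frac\eta2[X](I)+\frac{3\eta|I|}\ell, \tag{5}$$
$$\int_Iq\,dX\ge-\frac1\eta-2a\eta|I|+\frac\eta\ell\int_Iq\,dt. \tag{6}$$
*Moreover, for each fixed interval $I$ and each $x\ge1$,*
$$\mathbb E\int_Iq\,dt\le2a\ell|I|+\frac\ell{\eta^2},\qquad\Pr\Big(\int_Iq\,dt>4a\ell|I|+\frac{10\ell^2x}{\eta^2}\Big)\le e^{-x}. \tag{7}$$

**Proof.** Let $f(y)=a(e^y-1-y)$, so that $f'(Y)=q$ and $f''(Y)=q+a$. On $[0,\ell]$ we have $0\le f(y)\le1$ and $0\le y-f(y)\le\ell$. Note that $q=0$ when $U_0$ increases and $q=1$ when $U_1$ increases. Itô's formula thus gives
$$\eta q\,dX=df(Y)-\frac{a\eta^2}2d[X]+\frac{\eta^2}\ell q\,dt+dU_1,$$
which implies (6). Subtracting this identity from the expression for $\eta\,dX$ given by (4), we get
$$\eta(1-q)\,dX=d\big(Y-f(Y)\big)+\frac{(1+a)\eta^2}2d[X]+\frac{\eta^2}\ell(1-q)\,dt-dU_0 .$$
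Since $a\le1/\ell$, this implies (5).

Put $Q=\int_Iq\,dt$. Taking expectations in (6) gives the first part of (7). For the second, the martingale $\int q\,dX$ has quadratic variation at most $4Q$ on $I$. By Fact 2.1 with $\lambda=\eta/(4\ell)$, with probability at least $1-e^{-x}$,
$$\int_Iq\,dX\le\frac{\eta Q}{2\ell}+\frac{4\ell x}\eta .$$
Combining this with (6) yields $Q\le4a\ell|I|+2\ell(1+4\ell x)/\eta^2$, which suffices because $\ell x\ge1$. ∎

We now stack infinitely many layers. Fix $\varepsilon>0$ and a base strategy $p^\circ$ with gain $A^\circ$, and set $p^{(3)}=p^\circ$. For $k\ge4$, let $i(k)\in[n]$ be congruent to $k$ modulo $n$, and put
$$\eta_k=\exp\big(k/\sqrt{\ln k}\big),\qquad\ell_k=2\ln(k\ln k),\qquad a_k=\frac1{k^2\ln^2k-1}.$$
Write $A^{(k)}$ for the gain of $p^{(k)}$. Layer $k$ has parameters $(\eta_k,\ell_k)$, input $X_k=G_{i(k)}-A^{(k-1)}$ and output $q_k$. It defines
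$$p^{(k)}=(1-q_k)\,p^{(k-1)}+q_k\,e_{i(k)} .$$
Consequently,
$$d\big(A^{(k)}-A^{(k-1)}\big)=q_k\,dX_k,\qquad d\big(G_{i(k)}-A^{(k)}\big)=(1-q_k)\,dX_k. \tag{8}$$

One safeguard keeps the gain close to $A^\circ$. For $m\ge2$, call the layers $2^m\le k<2^{m+1}$ *group $m$*, and let $S_m=A^{(2^{m+1}-1)}-A^{(2^m-1)}$ be the gain they add. After the first time $|S_m|$ reaches $\varepsilon/m^2$, we *switch off* the group by setting its $q_k$ to zero. This time depends only on groups $2,\dots,m$, so the construction can proceed group by group. Switching off only lowers $q_k$, so (7) remains valid.

We will use the elementary estimates
$$\ln\frac{\eta_{k+1}}{\eta_k}=\frac{1+o(1)}{\sqrt{\ln k}},\qquad\sum_{j\ge k}\frac1{\eta_j}=O\Big(\frac{\sqrt{\ln k}}{\eta_k}\Big),\qquad\sum_{j\ge k}a_j\ell_j=O\Big(\frac1{k\ln k}\Big). \tag{9}$$
The middle one follows by comparison with an integral, since $\sqrt{\ln x}\,e^{-x/\sqrt{\ln x}}$ has derivative $-(1+o(1))e^{-x/\sqrt{\ln x}}$.

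By (7) and (9), $\sum_k\mathbb E\int_0^Tq_k\,dt<\infty$ for every $T$. Since $\|p^{(k)}-p^{(k-1)}\|_1\le2q_k$, the sequence $p^{(k)}$ converges $(\Pr\otimes\,dt)$-almost everywhere. **Our strategy** $p$ is this limit where it exists, and the uniform distribution elsewhere. It is predictable. Points of $\Delta_n$ are at $\ell_1$-distance at most $2$, so by (1) its gain $A$ satisfies
$$d\big[A-A^{(k)}\big]\le4\sum_{j>k}q_j\,dt. \tag{10}$$

**Lemma 5.2.** *Almost surely, $\sup_t|A(t)-A^\circ(t)|\le\varepsilon$, and only finitely many groups are switched off by any finite time.*

**Proof.** By (10) and Doob's inequality, $A^{(k)}\to A$ uniformly on bounded intervals, in probability. The first claim follows since $|S_m|\le\varepsilon/m^2$ and $\sum_{m\ge2}m^{-2}<1$.

Fix $T$. The argument for (10), together with (7) and (9), gives $\mathbb ES_m(T)^2=O(2^{-m})$. If group $m$ is switched off by time $T$, then $|S_m(T)|=\varepsilon/m^2$. This has probability $O(m^42^{-m})$, which is summable in $m$. ∎

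### 5.2 A matching upper bound

Layer $k$ guarantees regret of order $\ell_k/\eta_k$ at its own time scale. The next lemma shows that all later layers together undo only a vanishing part of this guarantee. We prove it in Section 5.3. Put $H_k=(\ell_k/\eta_k)^2$.

**Lemma 5.3.** *Almost surely, for every $T>0$, we have $\omega_T(A^{(k)}-A,\,H_k)=o(\ell_k/\eta_k)$ as $k\to\infty$.*

**Theorem 5.4.** *For every gain process, the strategy $p$ almost surely satisfies $\sup_t|A(t)-A^\circ(t)|\le\varepsilon$ and*
$$\limsup_{h\downarrow0}\frac{\omega_T(R_i,h)}{\sqrt{h\ln\ln(1/h)}}=2D_i(T)\qquad\text{for all }i\in[n]\text{ and }T>0 .$$

**Proof.** Fix an outcome on which the almost sure conclusions above hold. Fix $i$, $T$ and $b>D_i(T)$. For small $h$, let $k$ be the largest index with $i(k)=i$ and $2\ell_k/\eta_k^2\ge b^2h$. By (9), as $h\to0$,
$$\frac{2\ell_k}{\eta_k^2}=(1+o(1))\,b^2h,\qquad\ell_k=(2+o(1))\ln k=(2+o(1))\ln\ln(1/h).$$
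For small $h$ we have $h\le H_k$, and layer $k$ is not switched off by time $T$.

Let $I\subseteq[0,T]$ have length at most $h$. Then $[X_k](I)\le b^2h$ by (1). Using (8), (5) and Lemma 5.3, we obtain, uniformly in $I$,
$$\begin{aligned}R_i(I)&=\int_I(1-q_k)\,dX_k+\big(A^{(k)}-A\big)(I)\\&\le\frac{\ell_k}{\eta_k}+\frac{\eta_kb^2h}2+\frac{3\eta_kh}{\ell_k}+o\Big(\frac{\ell_k}{\eta_k}\Big)\\&=(2+o(1))\frac{\ell_k}{\eta_k}=(2b+o(1))\sqrt{h\ln\ln(1/h)} .\end{aligned}$$
Letting $b\downarrow D_i(T)$ gives $\mu_T(R_i)\le2D_i(T)$ for every $i$. In particular all these constants are finite, so Theorem 4.3 rules out strict inequality. The bound on $|A-A^\circ|$ is part of Lemma 5.2. ∎

### 5.3 Proof of Lemma 5.3

It suffices to treat a fixed integer $T$. Let $k'$ be the largest index with $\eta_{k'}\le k^{3/2}\eta_k$. By (9), $k'-k=O((\ln k)^{3/2})$. We bound the layers up to $k'$ pathwise, and the remaining ones by concentration.

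**Layers $k<j\le k'$.** For large $k$, none of these layers is switched off by time $T$. Note that $a_j\le k^{-2}$ and $\eta_kH_k=\ell_k\sqrt{H_k}$. By (6), (8) and (9), every $I\subseteq[0,T]$ with $|I|\le H_k$ satisfies
$$\begin{aligned}\big(A^{(k)}-A^{(k')}\big)(I)&\le\sum_{k<j\le k'}\Big(\frac1{\eta_j}+2a_j\eta_jH_k\Big)\\&\le O\Big(\frac{\sqrt{\ln k}}{\eta_k}\Big)+\frac{2(k'-k)\ell_k}{\sqrt k}\sqrt{H_k}=o\big(\sqrt{H_k}\big).\end{aligned}$$

**Layers $j>k'$.** Consider the intervals $J=[rH_k,(r+2)H_k]$ for integers $0\le r\le T/H_k$. There are $e^{o(k)}$ of them, and every $I$ as above lies in one of them.

Fix such a $J$, and apply (7) to each layer $j>k'$ with $x=j$. Except with probability $O(e^{-k})$,
$$\sum_{j>k'}\int_Jq_j\,dt\le8H_k\sum_{j>k'}a_j\ell_j+10\sum_{j>k'}\frac{j\ell_j^2}{\eta_j^2}.$$
The first term is $O(H_k/(k\ln k))$ by (9). The sequence $j\ell_j^2/\eta_j$ is eventually decreasing, so (9) bounds the second term by $k^{1+o(1)}/\eta_{k'+1}^2\le k^{-2+o(1)}H_k$.

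Put $F=A-A^{(k')}$. By (10), on this event $[F](J)\le V_k$, where $V_k=CH_k/(k\ln k)$ for an absolute constant $C$. Apply Fact 2.1 to $F$ and to $-F$, starting at the left endpoint of $J$, with $x=k$ and $\lambda=\sqrt{2k/V_k}$. Except with probability $O(e^{-k})$, every interval $I\subseteq J$ then has
$$|F(I)|\le2\sqrt{2kV_k}=O\big(\sqrt{H_k/\ln k}\big).$$

A union bound over $J$ leaves a failure probability of $e^{-k+o(k)}$, which is summable in $k$. By the Borel–Cantelli lemma, the last bound holds for all $J$ and all large $k$. Adding the bounds for the two ranges of layers proves the lemma, since $\sqrt{H_k}=\ell_k/\eta_k$. ∎

## 6 Discretization

The doubly logarithmic rate also appears in discrete time, where left-continuity plays no role. In round $t\in[T]$, the player picks $p_t\in\Delta_n$ and then sees $g_t\in[-1,1]^n$. Call the gains **fair** if, given the past, all coordinates of $g_t$ have the same conditional mean. Independent uniform signs are an example. For a set $I$ of $|I|$ consecutive rounds, let
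$$\operatorname{Regret}(I)=\max_{i\in[n]}\sum_{t\in I}\langle e_i-p_t,g_t\rangle .$$

**Theorem 6.1.** *There are absolute constants $C,c>0$ such that the following holds. Let $n,T\ge2$, let $0<\delta\le1/2$, and put $L=\ln(T/\delta)$.*

*(a) There is an algorithm that, against any fair gains and with probability at least $1-\delta$, has $\operatorname{Regret}(I)\le C\sqrt{|I|\ln(nL)}$ for all intervals $I\subseteq[T]$.*

*(b) Let $n=2$, let the gains be independent uniform signs, and let $\delta\ge2^{-T}$ and $K>0$. If an algorithm has $\operatorname{Regret}(I)\le K\sqrt{|I|}$ for all intervals $I\subseteq[T]$ with probability at least $1-\delta$, then $K^2\ge c\ln L-C$.*

For constant $\delta$, the price of competing on all intervals is therefore of order $\sqrt{\ln\ln T}$. At $\delta=2^{-T}$ it reaches the adversarial order $\sqrt{\ln T}$.

For part (a) we use the one-sided form of the inequality of Freedman (1975). If martingale differences are at most $b$ and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2Vx}+bx$ with probability at most $e^{-x}$.

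**Proof of (a).** By padding with zero gains, assume that $T$ is a power of two. Put $x=\ln(2T^2/\delta)$ and $\ell=3\ln x$. Start from the uniform strategy, and apply one layer for each length $h=T,T/2,\dots$ with $h\ge4\ell$, in that order.

Let $p'$ be the input to the layer of length $h$. On each dyadic block $J$ of length $h$, the layer runs a fresh copy $u_t$ of multiplicative weights, which has regret at most $\sqrt{2h\ln n}$ on $J$. The layer outputs $(1-q_t)p'_t+q_tu_t$. Here $q_t=e^{-\ell}$ in the first round of $J$, and
$$q_{t+1}=\min\{1,\,q_t(1+\eta y_t)\},\qquad y_t=\langle u_t-p'_t,g_t\rangle\in[-2,2],\qquad\eta=\sqrt{\frac{\ell}{4h}}\le\frac14 .$$

The function $f(q)=\ln q-q$ is largest at $q=1$, and $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. Hence
$$f(q_{t+1})-f(q_t)\ge\eta(1-q_t)y_t-4\eta^2 .$$
Summing gives $\sum_{t\in J}(1-q_t)y_t\le\ell/\eta+4\eta h=4\sqrt{\ell h}$. So the layer's output has regret at most $\sqrt{2h\ln n}+4\sqrt{\ell h}$ on $J$.

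The gain that the layer adds on $J$ is $Z_J=\sum_{t\in J}q_ty_t$. Since $q_{t+1}-q_t\le\eta q_ty_t$, we have $Z_J\ge-e^{-\ell}/\eta\ge-2\sqrt h/x^3$. By fairness, the $y_t$ are martingale differences and $q_t$ is a supermartingale on $J$. Given the past before $J$, the variable $Z_J$ thus has mean zero and variance at most $4he^{-\ell}=4h/x^3$.

Let $I$ be a dyadic block longer than $h$. By Freedman's inequality, except with probability $e^{-x}$,
$$-\sum_{J\subseteq I}Z_J\le\frac{\sqrt{8|I|}}x+\frac{2\sqrt h}{x^2}\le\frac{5\sqrt{|I|}}x .$$
There are at most $2T^2$ pairs $(I,h)$, so all these bounds hold with probability at least $1-\delta$.

At most $\log_2T\le x$ layers follow any given layer. Therefore every dyadic block with $|I|\ge4\ell$ satisfies
$$\operatorname{Regret}(I)\le\big(\sqrt{2\ln n}+4\sqrt\ell+5\big)\sqrt{|I|}.$$
Shorter blocks satisfy this too, because their regret is at most $2|I|\le4\sqrt{\ell|I|}$. Finally, any interval is a disjoint union of dyadic blocks with at most two of each length. This costs a factor of at most $2/(1-2^{-1/2})<7$. Since $x=O(L)$, the claim follows. ∎

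For part (b) we use an adversary in the spirit of Even-Dar et al. (2008), and then wait for the random gains to imitate it.

**Proof of (b).** Fix the algorithm's random seed, if any, and put $b=\lceil K^2\rceil+1\ge2$. We claim that, after any history, an adversary can force a violation of the regret bound within $S=b^34^b$ rounds.

The adversary works in phases. Let $q_r$ be the weight on expert 2 in round $r$ of a phase. If $q_r\ge q_1+\dots+q_{r-1}+2^{-b}$, the adversary plays $(1,-1)$ and ends the phase. Otherwise it plays $(-1,1)$ and continues. A completed phase raises the regret to expert 1 by at least $2^{1-b}$.

Suppose some phase has not ended after $b$ rounds. By induction, $q_1+\dots+q_b\le(2^b-1)2^{-b}<1$. The regret to expert 2 over these rounds then exceeds $2b-2\ge b\ge K\sqrt b$, which is a violation. Otherwise, $b^24^b$ phases are completed within $S$ rounds. They raise the regret to expert 1 by at least $2b^22^b>K\sqrt S$, which is again a violation. This proves the claim.

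If $S>T$, then $L\le\ln T+T\ln2\le2S$. Otherwise, $[T]$ contains at least $T/(2S)$ disjoint windows of length $S$. In each window, the random gains follow the adversary with conditional probability at least $4^{-S}$. Averaging over the seed, we get
$$e^{-2\delta}\le1-\delta\le\exp\big(-T4^{-S}/(2S)\big).$$
So $T/\delta\le4S\,4^S$, and hence $L\le3S$. In both cases $L\le3b^34^b$, so $\ln L=O(b)=O(K^2+1)$. ∎
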